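# One Latent Policy for a Lifetime of Changing Action Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent whose actions change over time can decide in a latent space and leave the choice of action to a decoder trained on inverse dynamics. Chandak et al. (2020) bound the resulting sub-optimality by a covering term plus a reconstruction error, provided the latent policy is re-optimized after every change. We show that stochastic transitions can keep this error away from zero for every decoder, and we strengthen the bound in three ways. Under the same hypotheses, we reduce the horizon exponent of the decoder term from $2$ to $3/2$. For linear softmax decoders, we replace that term by one that vanishes with the excess log-loss. Finally, we remove the re-optimization: a single latent policy, fixed in advance, is near-optimal for all sufficiently dense action sets with accurate decoders. With $N$ actions and covering radius $\epsilon$, the price of fixing the policy is of order $\sqrt{\epsilon\log N}$. Each of these rates has a matching lower bound.

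## Introduction

A recommender's catalogue grows, and a robot receives new actuators. Such agents should be able to use a new action without learning their task again. Chandak et al. (2020) formalized this problem as a *lifelong Markov decision process* (L-MDP). Their algorithm, LAICA, splits the policy into a latent policy, trained from rewards, and a decoder, trained to predict which action caused a transition. Their main result (their Theorem 2) is

$$v^{\mu^*}(s_0)-v_k^{**}(s_0)\le \Gamma\,(\rho\epsilon_k+\delta_k),\qquad \Gamma:=\frac{\gamma R_{\max}}{(1-\gamma)^2}. \tag{1}$$

Here $\mu^*$ is optimal when every possible action is available, and $v_k^{**}$ is the best value of a latent policy after change $k$. The term $\rho\epsilon_k$ measures how well the available actions cover the possible ones, and $\delta_k$ is a reconstruction error.

Bound (1) leaves two gaps. As we show, $\delta_k$ can remain large when the inverse dynamics are learned perfectly. Moreover, (1) allows a different latent policy for each $k$, so it does not explain why a policy should survive a change. We therefore ask: *can one latent policy stay near-optimal when only the decoder is refitted, without rewards?*

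We answer in the affirmative. The policy outputs a sum of encoded transitions, each kept with a probability that increases with the value of the state it reaches. The table lists our bounds, in units of $\Gamma$. The error $\xi_k$ is zero whenever the inverse dynamics are exact.

| | Latent policy | Decoder | Sub-optimality |
|---|---|---|---|
| Chandak et al. | re-optimized | any | $\rho\epsilon_k+\delta_k$ |
| Theorem 1 | re-optimized | any | $\rho\epsilon_k+\sqrt{1-\gamma}\,\delta_k$ |
| Theorem 1 | re-optimized | linear | $\rho\epsilon_k+6\xi_k$ |
| Theorem 2, Corollary 1 | **fixed in advance** | linear | $\sqrt{8\rho\epsilon\log N}+2\rho\epsilon+6\xi_k$ |

The last row holds simultaneously for all action sets with at most $N$ actions and covering radius at most $\epsilon$. Theorems 3 and 4 show that the last three rows are optimal up to absolute constants.

## Related Works

The closest work is that of Chandak et al. (2020), whose model and policy class we adopt. Their analysis adapts a technique of Nachum et al. (2019). Chandak et al. (2019) show that an optimal policy is representable under conditional independence and deterministic decoding assumptions. Jain, Szot, and Lim (2020) and Pan et al. (2025) develop methods for generalizing across action sets and evaluate them experimentally. Zhou and Mannor (2025) bound the loss from using a selected subset of actions, and Chen and Zhang (2026) bound regret when the admissible actions vary. We know of no earlier value guarantee for a fixed latent policy under refitted inverse dynamics decoders that vanishes in stochastic environments.

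Lobel and Parr (2024) give a tight form of the simulation lemma, which still scales as $(1-\gamma)^{-2}$ for small errors in total variation. Our exponent $3/2$ comes from measuring divergence along whole trajectories. This is a known device; see Foster, Block, and Misra (2024).

Our construction also draws on several existing ideas. Weighting a likelihood by reward is due to Dayan and Hinton (1997). Müller, Sansó, and De Iorio (2004) replicate simulated outcomes to concentrate on good decisions, and multiplying predictions gives a product of experts (Hinton 2002). Our exponential moment argument follows the analysis of Gibbs posteriors (Zhang 2006). Limiting the effective sample size for robustness appears in Miller and Dunson (2019). Paster, McIlraith, and Ba (2022) describe a related failure of conditioning on outcomes in stochastic environments.

## Lifelong Markov Decision Process

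The state set $\mathcal S$ is finite, $\gamma\in(0,1)$, and the expected reward $\mathcal R(s)\in[-R_{\max},R_{\max}]$ depends only on the state. The possible actions form a compact set $\mathcal E\subset\mathbb R^d$, and

$$\|P(\cdot|s,e)-P(\cdot|s,e')\|_1\le\rho\|e-e'\|_1 \quad\text{for all } s,e,e'. \tag{2}$$

After change $k$, a set $\mathcal A_k\subseteq\mathcal E$ of $N_k$ actions is available. The agent sees their labels but not their coordinates. The covering radius is

$$\epsilon_k:=\max_{e\in\mathcal E}\min_{a\in\mathcal A_k}\|e-a\|_1 .$$

(Chandak et al. print both extrema over available actions, but their proof uses this quantity.) Let $\mu^*$ and $\pi_k^*$ be deterministic optimal policies over $\mathcal E$ and $\mathcal A_k$. We write $v^\pi$ for the value of $\pi$, and $d^\pi$ for its normalized discounted state distribution from $s_0$.

An *encoder* $\varphi(\cdot|s,s')$ and a *latent policy* $\beta(\cdot|s)$ are distributions on $\mathbb R^m$. A *decoder* $\hat\phi_k(\cdot|z)$ is a distribution on $\mathcal A_k$. The agent draws $z\sim\beta(\cdot|s)$ and then $a\sim\hat\phi_k(\cdot|z)$. The supremum of its value over $\beta$ is $v_k^{**}$. A decoder is *linear* if

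$$\hat\phi_k(a|z)\propto\exp\langle w_a,z\rangle$$

for some rows $w_a\in\mathbb R^m$. This is the form used in LAICA.

To define $\delta_k$, draw $s'\sim P(\cdot|s,a)$, $z\sim\varphi(\cdot|s,s')$ and $\hat a\sim\hat\phi_k(\cdot|z)$. Put $\tilde P_k(\cdot|s,a):=\mathbf E[P(\cdot|s,\hat a)]$ and

$$\delta_k^2/2:=\max_{s\in\mathcal S,\,a\in\mathcal A_k}\mathrm{KL}\big(P(\cdot|s,a)\,\|\,\tilde P_k(\cdot|s,a)\big).$$

The hypothesis of (1) can also be read as bounding the divergence for each $\hat a$, or on average over $\hat a$. By convexity, those readings only increase $\delta_k$, so our upper bounds and Property 1 cover them.

## Blessing of a Linear Decoder

We first show that learning cannot, in general, drive (1) to zero.

**Property 1.** *Let $\theta_k(s):=\max_{a,b\in\mathcal A_k}\frac12\|P(\cdot|s,a)-P(\cdot|s,b)\|_1$. For every encoder and every decoder,*

$$\delta_k\ge\max_s\ \theta_k(s)\,(1-\theta_k(s)).$$

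*Proof.* See Appendix C.

A single state with $\theta_k(s)=1/2$ keeps the right side of (1) at or above $\Gamma/4$, regardless of the amount of data. We need a different measure of error.

Let $\bar P_k(s'|s):=N_k^{-1}\sum_{a\in\mathcal A_k}P(s'|s,a)$. By Bayes' rule, an exact inverse model for uniformly random actions satisfies $N_k\bar P_k(s'|s)\hat\phi_k(a|z)=P(s'|s,a)$. We measure the failure of this identity with the divergence $\psi(p,\hat p):=p\log(p/\hat p)-p+\hat p\ge0$, where $\psi(0,\hat p)=\hat p$:

$$D_k(s,a):=\sum_{s'}\mathbf E_{z\sim\varphi(\cdot|s,s')}\,\psi\Big(P(s'|s,a),\ N_k\bar P_k(s'|s)\hat\phi_k(a|z)\Big).$$

Set $\xi_k(s):=\max_a\sqrt{2D_k(s,a)}$ and $\xi_k:=\max_s\xi_k(s)$.

This error is controlled by the prediction term of LAICA's objective. For $A$ uniform on $\mathcal A_k$, $S'\sim P(\cdot|s,A)$ and $Z\sim\varphi(\cdot|s,S')$, the excess log-loss is

$$\Delta_k(s):=\mathbf E[-\log\hat\phi_k(A|Z)]-H(A|S').$$

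**Property 2.** *We have $N_k^{-1}\sum_aD_k(s,a)=\Delta_k(s)$, and hence $\xi_k(s)\le\sqrt{2N_k\Delta_k(s)}$. Moreover, every L-MDP has a single encoder for which, at every $k$, linear decoders make $\xi_k$ arbitrarily small.*

*Proof.* See Appendix C.

**Theorem 1.** *For every encoder and every decoder,*

$$v^{\mu^*}(s_0)-v_k^{**}(s_0)\le\Gamma\big(\rho\epsilon_k+\sqrt{1-\gamma}\,\delta_k\big). \tag{3}$$

*If the decoder is linear, then also*

$$v^{\mu^*}(s_0)-v_k^{**}(s_0)\le\Gamma\big(\rho\epsilon_k+6\,\mathbf E_{s\sim d^{\pi_k^*}}[\xi_k(s)]\big). \tag{4}$$

*Proof.* See Appendix B.

Inequality (3) improves (1) with no added hypothesis. Inequality (4) shows that an exact linear inverse model loses nothing, however noisy the transitions are. It also needs accuracy only where an optimal policy goes. If training states have law $\sigma$ and $d^{\pi_k^*}\le C\sigma$, then Property 2 and Jensen's inequality bound the expectation in (4) by $\sqrt{2CN_k\mathbf E_\sigma[\Delta_k(s)]}$.

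## Acting with Changing Action Sets

Bounds on $v_k^{**}$ concern what a decoder can express, which is less than a lifelong agent needs. A linear decoder with arbitrary distinct unit rows can select any action with probability close to one, yet it gives an existing policy no guidance about new actions. We now fix the latent policy before the action set and the decoder are known.

Fix an encoder and a deterministic reference policy $\mu:\mathcal S\to\mathcal E$. Rescale its value to

$$U^\mu(s):=\frac12+\frac{(1-\gamma)\,v^\mu(s)}{2R_{\max}}\in[0,1].$$

At state $s$, draw $n$ independent pairs $s_i'\sim P(\cdot|s,\mu(s))$ and $z_i\sim\varphi(\cdot|s,s_i')$. Keep each pair independently with probability $U^\mu(s_i')$, and let $J$ be the set of kept indices. The *pooled policy* $\pi_{k,n}$ then selects $a\in\mathcal A_k$ with probability proportional to

$$\prod_{i\in J}\hat\phi_k(a|z_i). \tag{5}$$

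For a linear decoder, (5) is proportional to $\hat\phi_k(a|\sum_{i\in J}z_i)$. In that case $\pi_{k,n}$ belongs to the original policy class. Its latent policy $\beta_n^\mu(\cdot|s)$ is the law of $\sum_{i\in J}z_i$, and **it depends on neither the action set nor the decoder**.

For $r\ge0$, let

$$\alpha_k(r):=\min_s\frac{|\{a\in\mathcal A_k:\|a-\mu(s)\|_1\le r\}|}{N_k}.$$

Let $L(r)\in[1,\infty]$ be the least constant such that $P(s'|s,\mu(s))\le L(r)P(s'|s,e)$ for all $s,s'$ and all $e\in\mathcal E$ within distance $r$ of $\mu(s)$.

**Theorem 2 (Main result).** *Fix an encoder, $\mu$ and $n\ge1$. For every action set $\mathcal A_k$, every strictly positive decoder, and every $r\ge0$ with $\alpha_k(r)>0$,*

$$v^\mu(s_0)-v^{\pi_{k,n}}(s_0)\le\Gamma\left(\frac{2\log(1/\alpha_k(r))}{n}+(n+1)\rho r+6\xi_k\right). \tag{6}$$

*If $L(r)<\infty$, then also*

$$v^\mu(s_0)-v^{\pi_{k,n}}(s_0)\le\Gamma\left(\frac{2\log(1/\alpha_k(r))}{n}+(1+\log L(r))\rho r+6L(r)\xi_k\right). \tag{7}$$

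*Proof.* See Appendix B.

The action sets need not be nested, so actions may be removed as well as added.

**Corollary 1.** *Let $\mathrm{gap}_{k,n}$ denote the left side of (6).*

*(a) If the actions used by $\mu$ belong to $\mathcal A_k$, then whatever other actions are present,*

$$\mathrm{gap}_{k,n}\le\Gamma\big(2n^{-1}\log N_k+6\xi_k\big).$$

*(b) Given $N\ge2$ and $\epsilon>0$, take $n=\lceil\sqrt{2\log N/(\rho\epsilon)}\rceil$. For all action sets with $N_k\le N$ and $\epsilon_k\le\epsilon$,*

$$\mathrm{gap}_{k,n}\le\Gamma\big(\sqrt{8\rho\epsilon\log N}+2\rho\epsilon+6\xi_k\big).$$

*(c) If $\epsilon_k\to0$, then as $k\to\infty$, uniformly in $n$,*

$$\mathrm{gap}_{k,n}\le(1+o(1))\,\Gamma(\rho\epsilon_k+6\xi_k)+2\Gamma n^{-1}\log N_k.$$

*(d) If $\xi_k\to0$ and $\liminf_k\alpha_k(r)\ge cr^d$ for all $r\in(0,1]$, then for each fixed $n$,*

$$\limsup_{k\to\infty}\mathrm{gap}_{k,n}\le\Gamma\,\frac{4d\log n+2\log(1/c)+2\rho}{n}.$$

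*Proof.* See Appendix B.

Part (a) bounds the drop in performance after a change. With $\mu=\mu^*$, part (b) gives the last row of the table. Part (c) shows that increasing the single integer $n$ asymptotically recovers the bound $\Gamma(\rho\epsilon_k+6\xi_k)$ for re-optimized policies. In part (d), even $n$ stays fixed while the number of actions grows without bound. By the law of large numbers, the condition on $\alpha_k$ holds almost surely for actions drawn independently from a density on $[0,1]^d$ that is bounded away from zero.

## Algorithm

For linear decoders, Theorem 2 supports the following variant of LAICA.

1. Fix an encoder and a reference policy $\mu$, and construct $\beta_n^\mu$. This uses only the transitions and the value function of $\mu$.
2. After each change, collect transitions with uniformly random actions and refit the decoder by log-loss.
3. Act by decoding samples from $\beta_n^\mu$.

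Rewards enter only in step 1. An approximate critic suffices: replacing $U^\mu$ by a $[0,1]$-valued function within $\zeta$ of it adds at most $4\Gamma\zeta$ to (6) and (7), as shown in Appendix B.

The choice of $n$ balances two errors. Too few samples fail to separate good actions from bad ones. Too many are likely to include an outcome that $\mu$ can produce but its available neighbors almost never do, and that outcome can veto all of them. The next section shows that no latent policy avoids this trade-off.

## Worst-Case Analysis

**Theorem 3.** *Let $G\ge\max\{16,(1-\gamma)^{-1}\}$ and $q\ge\log_2G$ be integers. There exist an environment satisfying (2), an encoder, and a family of action sets with linear decoders such that:*

- *every set has the same size $N\in[2^q,2^{7q}]$ and the same covering radius $\epsilon$, with $\rho\epsilon=2/(qG^2)$;*
- *every decoder is exact ($\xi=0$), and every set supports a policy of value $v^{\mu^*}$;*
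- *every latent policy has, on some set in the family, sub-optimality at least*

$$\frac{\Gamma}{32G}\ \ge\ \frac{\Gamma}{100}\sqrt{\rho\epsilon\log N}.$$

*Proof.* See Appendix D.

Corollary 1(b) is therefore optimal, including its logarithm and its horizon dependence. For fixed $\gamma$, the examples range from $N$ polynomial to $N$ exponential in $1/(\rho\epsilon)$. They also show that the factor $1+\log L$ in (7) cannot be replaced by $o(\log L)$.

**Theorem 4.** *For every $\gamma$, there are instances with linear decoders and arbitrarily small positive sub-optimality $g:=v^{\mu^*}(s_0)-v_k^{**}(s_0)$ of each of the following kinds:*

*(a) $\delta_k=\xi_k=0$, and $g/(\Gamma\rho\epsilon_k)$ is arbitrarily close to $1$;*

*(b) $\epsilon_k=0$ and $g\ge\frac15\Gamma\sqrt{1-\gamma}\,\delta_k$;*

*(c) $\epsilon_k=0$ and $g\ge\frac13\Gamma\max_s\sqrt{2N_k\Delta_k(s)}\ge\frac13\Gamma\xi_k$, for any prescribed odd $N_k\ge3$.*

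*Proof.* See Appendix D.

## Discussion and Conclusion

An accurate inverse model lets one latent policy serve an entire lifetime, even under stochastic transitions. In the worst case, re-optimizing the policy loses order $\Gamma\rho\epsilon$, and fixing it loses order $\Gamma\sqrt{\rho\epsilon\log N}$.

Some questions remain. Like (1), our comparisons with $\mu^*$ establish that a good latent policy exists; they do not show that policy gradient finds it. Theorem 2 keeps the encoder fixed and, like (1), uses the largest error over states and actions. Finally, the construction in Theorem 3 is high-dimensional, and better rates may hold in a fixed low dimension.

---

# Supplementary Material

## A: Preliminary

Let $P^\pi$ be the transition matrix of a stationary policy $\pi$. For any $W:\mathcal S\to\mathbb R$, telescoping gives the standard identity (cf. Kakade and Langford 2002)

$$v^\pi(s_0)-W(s_0)=\frac1{1-\gamma}\,\mathbf E_{s\sim d^\pi}\big[(\mathcal R+\gamma P^\pi W-W)(s)\big]. \tag{8}$$

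Taking $W=v^\mu$ and rescaling,

$$v^\mu(s_0)-v^\pi(s_0)=2\Gamma\,\mathbf E_{s\sim d^\pi}\big[((P^\mu-P^\pi)U^\mu)(s)\big]. \tag{9}$$

For the rest of this appendix, fix $k$, a state $s$ and a strictly positive decoder. Write $N=N_k$ and $\xi=\xi_k(s)$. Integrals are over pairs $(s',z)$:

$$\int f:=\sum_{s'}\mathbf E_{z\sim\varphi(\cdot|s,s')}[f(s',z)].$$

Put $p_e(s',z):=P(s'|s,e)$ and $\hat p_a(s',z):=N\bar P_k(s'|s)\hat\phi_k(a|z)$. Then $\int p_e=1$, $\int\hat p_a\le N$ and $\int\psi(p_a,\hat p_a)\le\xi^2/2$. Also, $\hat p_a>0$ wherever $p_a>0$. We write $\log^+=\max\{\log,0\}$ and set $\log^+(p_a/\hat p_a)=0$ where $p_a=0$.

**Lemma 1.** *For every $a\in\mathcal A_k$,*

$$\int(\hat p_a-p_a)_+\le u:=\xi+\xi^2,\qquad \int p_a\log^+\frac{p_a}{\hat p_a}\le\kappa:=\xi+\frac{\xi^2}2 .$$

*Proof.* Taylor's theorem in the first argument gives $(p-\hat p)^2\le2\max\{p,\hat p\}\,\psi(p,\hat p)$. Let $t_-=\int(p_a-\hat p_a)_+$ and $t_+=\int(\hat p_a-p_a)_+$. By Cauchy–Schwarz,

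$$t_-^2\le\xi^2\int p_a=\xi^2,\qquad t_+^2\le\xi^2\int_{\hat p_a>p_a}\hat p_a\le\xi^2(1+t_+).$$

The second inequality implies $t_+\le\xi+\xi^2$. On $\{p_a>\hat p_a\}$ we have $p_a\log(p_a/\hat p_a)=\psi(p_a,\hat p_a)+(p_a-\hat p_a)$, whose integral is at most $\xi^2/2+t_-$. ∎

**Lemma 2 (Pooling).** *Let $e\in\mathcal E$ and $U:\mathcal S\to[0,1]$, and write $p=p_e$. Let $\mathcal B\subseteq\mathcal A_k$ have size $\alpha N>0$, with $\int(p-p_g)_+\le x$ for all $g\in\mathcal B$. Draw $X_i=(s_i',z_i)$, $i\le n$, independently with density $p$. Keep each independently with probability $U(s_i')$, and choose $A$ by (5). Then*

$$\mathbf E\int U(p-p_A)\le\frac{\log(1/\alpha)}n+(n+1)x+3\xi. \tag{10}$$

*If also $p\le Lp_g$ for all $g\in\mathcal B$, then*

$$\mathbf E\int U(p-p_A)\le\frac{\log(1/\alpha)}n+(1+\log L)x+3L\xi. \tag{11}$$

*Proof.* The left sides are at most $1$, and $L\ge1$. We may therefore assume $\xi\le2/3$, in which case $u+\kappa\le3\xi$.

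*Step 1: an exponential moment.* Define

$$\Lambda_a:=\prod_{i\in J}\frac{\hat p_a(X_i)}{p(X_i)},\qquad \ell_a:=\int U(p-\hat p_a).$$

By independence,

$$\mathbf E\Lambda_a=\Big(\int(1-U)p+\int_{p>0}U\hat p_a\Big)^n\le(1-\ell_a)^n\le\exp(-n\ell_a).$$

Hence $Y:=N^{-1}\sum_a\Lambda_a\exp(n\ell_a)$ satisfies $\mathbf EY\le1$.

Let $\bar\Lambda:=N^{-1}\sum_a\Lambda_a$, and let $\ell\le1$ be the conditional expectation of $\int U(p-p_A)$ given $X_1,\dots,X_n$ and $J$. When $\bar\Lambda>0$, rule (5) chooses $a$ with probability $\Lambda_a/(N\bar\Lambda)$, because all other factors in $\Lambda_a$ are common to the actions. Lemma 1 gives $\int U(p-p_a)\le\ell_a+u$. Jensen's inequality then yields

$$\ell\le u+\frac1n\log\frac{Y}{\bar\Lambda}\qquad\text{on }\{\bar\Lambda>0\}. \tag{12}$$

*Step 2: proof of (10).* The denominator in (12) can be extremely small, so we weight each sample by how well the actions in $\mathcal B$ explain it. For $g\in\mathcal B$, let

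$$\omega_g:=\prod_{i\in J}\min\Big\{1,\frac{p_g(X_i)}{p(X_i)}\Big\},\qquad T_g:=\sum_{i\in J}\log^+\frac{p_g(X_i)}{\hat p_g(X_i)}.$$

Then $\Lambda_g\ge\omega_g\exp(-T_g)$, and

$$\mathbf E\omega_g=\Big(1-\int U(p-p_g)_+\Big)^n\ge1-nx .$$

In the $i$th term of $\omega_gT_g$, bound every factor of $\omega_g$ except the $i$th by one. This gives

$$\mathbf E[\omega_gT_g]\le n\int\min\{p,p_g\}\log^+\frac{p_g}{\hat p_g}\le n\kappa .$$

Let $\omega\in[0,1]$ and $T\ge0$ be the averages of $\omega_g$ and $\omega_gT_g$ over $\mathcal B$. When $\omega>0$, Jensen's inequality with weights proportional to $\omega_g$ gives $\bar\Lambda\ge\alpha\,\omega\exp(-T/\omega)>0$. Using $\log t\le t-1$,

$$\omega\log\frac Y{\bar\Lambda}\le\omega\log\frac1\alpha+\omega\log\frac Y\omega+T\le\log\frac1\alpha+Y-\omega+T .$$

Since $\ell\le(1-\omega)+\omega\ell$, inequality (12) implies

$$\ell\le(1-\omega)+u+\frac1n\Big(\log\frac1\alpha+Y-\omega+T\Big).$$

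This also holds when $\omega=0$, because $\ell\le1$. Taking expectations,

$$\mathbf E\ell\le nx+u+\frac{\log(1/\alpha)}n+x+\kappa,$$

which proves (10).

*Step 3: proof of (11).* Now $\Lambda_g>0$ almost surely for all $g\in\mathcal B$. By concavity of the logarithm,

$$\log\frac Y{\bar\Lambda}\le Y-1+\log\frac1\alpha+\frac1{|\mathcal B|}\sum_{g\in\mathcal B}\sum_{i\in J}\Big(\log^+\frac p{p_g}+\log^+\frac{p_g}{\hat p_g}\Big)(X_i).$$

Where $p>p_g$,

$$p\log\frac p{p_g}=(p-p_g)\log\frac p{p_g}+p_g\log\frac p{p_g}\le(p-p_g)(\log L+1).$$

Hence $\int p\log^+(p/p_g)\le(1+\log L)x$. By Lemma 1, $\int p\log^+(p_g/\hat p_g)\le L\kappa$. Substituting in (12), taking expectations and using $u+L\kappa\le3L\xi$ proves (11). ∎

## B: Sub-Optimality

**Proof of Theorem 1.** Apply (9) with $\mu=\mu^*$ and with $\pi(s)$ the available action nearest to $\mu^*(s)$. By (2), the integrand is at most $\rho\epsilon_k/2$. This recovers the covering bound of Chandak et al.:

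$$v^{\mu^*}(s_0)-v^{\pi_k^*}(s_0)\le\Gamma\rho\epsilon_k. \tag{13}$$

For (3), let $\beta$ draw $s'\sim P(\cdot|s,\pi_k^*(s))$ and output $z\sim\varphi(\cdot|s,s')$. The resulting transition law is $\tilde P_k(\cdot|s,\pi_k^*(s))$. By the chain rule, the KL divergence between the laws of $(S_0,\dots,S_t)$ under $\pi_k^*$ and under this policy is at most $t\delta_k^2/2$. By Pinsker's inequality, the two laws of $S_t$ differ by at most $\delta_k\sqrt t$ in $\ell_1$. Cauchy–Schwarz now gives

$$v^{\pi_k^*}(s_0)-v_k^{**}(s_0)\le R_{\max}\delta_k\sum_{t\ge1}\gamma^t\sqrt t\le R_{\max}\delta_k\Big(\sum_{t\ge1}\gamma^t\Big)^{1/2}\Big(\sum_{t\ge1}t\gamma^t\Big)^{1/2}=\Gamma\sqrt{1-\gamma}\,\delta_k .$$

Adding (13) proves (3).

For (4), note that $W=v_k^{**}$ is the optimal value of the finite-state MDP whose actions are the vectors $z$. Thus

$$W(s)=\mathcal R(s)+\gamma\sup_z\sum_{a,s'}\hat\phi_k(a|z)P(s'|s,a)W(s').$$

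At each $s$, apply (10) with $e=\pi_k^*(s)$, $\mathcal B=\{e\}$, $x=0$ and $U=\frac12+\frac{(1-\gamma)W}{2R_{\max}}$. Because the decoder is linear, the law of $A$ is a mixture of distributions $\hat\phi_k(\cdot|z)$. Its expected next-state value is therefore at most the supremum above. Letting $n\to\infty$,

$$(\mathcal R+\gamma P^{\pi_k^*}W-W)(s)\le\frac{2\gamma R_{\max}}{1-\gamma}\cdot3\xi_k(s).$$

Identity (8) with $\pi=\pi_k^*$, together with (13), proves (4). ∎

**Proof of Theorem 2.** At each state $s$, apply Lemma 2 with $e=\mu(s)$, $U=U^\mu$, and $\mathcal B$ the set of available actions within distance $r$ of $e$. Then $\alpha\ge\alpha_k(r)$, and (2) allows $x=\rho r/2$. The left side of (10) and (11) equals $((P^\mu-P^{\pi_{k,n}})U^\mu)(s)$. Substituting in (9) gives (6) and (7). ∎

If samples are kept according to some $U:\mathcal S\to[0,1]$ with $\|U-U^\mu\|_\infty\le\zeta$, apply Lemma 2 to $U$ instead. Since $\int(U^\mu-U)(p-p_A)\le2\zeta$, the bounds increase by at most $4\Gamma\zeta$.

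**Proof of Corollary 1.** For (a), use (6) with $r=0$ and $\alpha_k(0)\ge1/N_k$.

For (b), use (6) with $r=\epsilon$ and $\alpha_k(\epsilon)\ge1/N$. The choice of $n$ gives $2n^{-1}\log N\le\sqrt{2\rho\epsilon\log N}$ and $(n+1)\rho\epsilon\le\sqrt{2\rho\epsilon\log N}+2\rho\epsilon$.

For (c), let $p_0$ be the smallest positive entry of $P^\mu$. By (2), $L(r)\le p_0/(p_0-\rho r)$ when $\rho r<p_0$. Thus $L(\epsilon_k)\to1$, and (7) with $r=\epsilon_k$ gives the claim.

For (d), use (6) with $r=n^{-2}$ and let $k\to\infty$. ∎

## C: Objectives for Adaptation

**Proof of Property 1.** Fix $s$, and let $a,b$ attain $\theta=\theta_k(s)$. We can write $\tilde P_k(\cdot|s,a)=\sum_{s'}P(s'|s,a)K(s',\cdot)$, where $K$ does not depend on $a$ and each row of $K$ is a mixture of the laws $P(\cdot|s,c)$, $c\in\mathcal A_k$.

For $f:\mathcal S\to[0,1]$, the values of $Kf$ therefore lie in an interval of length $\theta$. Its expectations under $P(\cdot|s,a)$ and $P(\cdot|s,b)$ differ by at most $\theta^2$. Hence $\tilde P_k(\cdot|s,a)$ and $\tilde P_k(\cdot|s,b)$ are within $\theta^2$ in total variation. By Pinsker's inequality, each is within $\delta_k/2$ of the corresponding true law. The triangle inequality gives $\theta\le\theta^2+\delta_k$. ∎

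**Proof of Property 2.** In the notation of Appendix A, $\sum_a\hat p_a=\sum_ap_a$ pointwise, so the linear terms of $\psi$ cancel. Therefore

$$\frac1{N_k}\sum_aD_k(s,a)=\mathbf E\log\frac{P(S'|s,A)/(N_k\bar P_k(S'|s))}{\hat\phi_k(A|Z)}=\Delta_k(s),$$

since the numerator is the posterior probability of $A$ given $S'$. The bound on $\xi_k(s)$ follows from $D_k\ge0$.

For the last claim, use the *one-hot encoder*, which outputs the basis vector of $\mathbb R^{\mathcal S\times\mathcal S}$ indexed by $(s,s')$. Take $w_a(s,s')=\log(P(s'|s,a)+t)$ with $t>0$. Then

$$\hat p_a=\bar P_k\,\frac{p_a+t}{\bar P_k+t}\longrightarrow p_a\quad\text{as }t\downarrow0 .$$

Each of the finitely many terms of $D_k(s,a)$ tends to zero. ∎

## D: Lower Bounds

Our examples have *live* states with reward $R_{\max}$ and two absorbing *traps* $t_+,t_-$ with reward $-R_{\max}$. The start state is live. The *hazard* is the probability of entering a trap in one step. A policy with hazard $h$ at every live state has value

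$$V(h)=-\frac{R_{\max}}{1-\gamma}+\frac{2R_{\max}}{1-\gamma+\gamma h}.$$

If its hazard is at least $h$ at every live state, its value is at most $V(h)$. For $0\le h\le h'\le(1-\gamma)/3$,

$$V(h)-V(h')=\frac{2\gamma R_{\max}(h'-h)}{(1-\gamma+\gamma h)(1-\gamma+\gamma h')}\ge\Gamma(h'-h). \tag{14}$$

### Proof of Theorem 3

**States.** Let $M=2qG^2$, and let the live states be $[M]=\{1,\dots,M\}$. Partition them into $G$ groups, each made of $2q$ cells of $G$ states. Let $\mathcal C$ be the family of unions of $q$ cells from a common group. Thus $|\mathcal C|=G\binom{2q}q$, and each member has $qG$ states.

Any set of at most $qG$ states meets at most $q$ cells in some group. Consequently,

$$\text{every } I\subseteq[M] \text{ with } |I|\le qG \text{ is disjoint from some } C\in\mathcal C. \tag{15}$$

**Actions.** An action is a tuple $(s,C,i,\sigma)$ with $s\in[M]$, $C\in\mathcal C\cup\{\emptyset\}$, $i\in[M]\cup\{*\}$ and $\sigma\in\{-1,1\}$. We call $s$ its *home*. At every other live state, it moves to each live state with probability $1/(2M)$ and to each trap with probability $1/4$. At home, it moves to $j\in[M]$ with probability

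$$p_{C,i}(j)=\frac1M\,2^{\,|C|/(4M)-\mathbf 1[j\in C]}\times\begin{cases}2^{-4M\cdot\mathbf 1[j=i]},&i\in[M],\\[2pt] 1/2,&i=*.\end{cases}$$

Its hazard at home is $h_{C,i}=1-\sum_jp_{C,i}(j)$. For $C\in\mathcal C$, the total live mass before the last factor is

$$2^{1/(8G)}\Big(1-\frac1{4G}\Big)\le\Big(1+\frac1{8G}\Big)\Big(1-\frac1{4G}\Big)\le1-\frac1{8G}.$$

For $i\in[M]$, the live mass after that factor is at least $1-\frac1{4G}-\frac1M\ge\frac12$. Hence, for $i\in[M]$ and $C\in\mathcal C$,

$$\frac1{2M}\le h_{\emptyset,i}=\frac{1-2^{-4M}}M\le\frac1{32G},\qquad\frac1{8G}\le h_{C,i}\le\frac12,\qquad h_{\emptyset,*},\,h_{C,*}\ge\frac12. \tag{16}$$

Put $\tau=1/(4M)$, and define $b_{C,i}\ge0$ by $2\tau\cosh b_{C,i}=h_{C,i}$. At home, the action enters $t_\pm$ with probability $\tau\exp(\pm\sigma b_{C,i})$.

**Hidden structure.** The *type* of an action consists of $s$, $C$, $\sigma$, and whether $i=*$. Use one coordinate for each type and one for each $i\in[M]$. An action's vector has a $1$ in its type coordinate and, if $i\ne*$, the value $1/M$ in coordinate $i$. All other entries are zero. Let $\mathcal E$ be the set of these vectors.

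We verify (2) with $\rho=2$. Actions of different types are at distance at least $2$, so (2) is immediate for them. Distinct actions of the same type are at distance $2/M$ and differ only at home. There they differ at two live states, with opposite signs, by at most $2^{1/(8G)}/M\le7/(6M)$ each. Their hazards thus differ by at most $7/(6M)$. The smaller trap probability always lies in $(0,\tau]$, so the traps contribute at most $7/(6M)+2\tau$ to the $\ell_1$ distance. The total is at most $3\cdot\frac7{6M}+\frac1{2M}=\frac4M$, as required.

**Action sets and decoders.** For each map $\iota:[M]\to[M]$, let $\mathcal A_\iota$ contain the actions $(s,C,i,\sigma)$ with $i\in\{\iota(s),*\}$. It contains one action of each type, so $\epsilon=2/M$ and $\rho\epsilon=2/(qG^2)$. Since $G\le2^q$ and $q\ge4$,

$$2^q\le N=4M\Big(1+G\binom{2q}q\Big)\le8qG^34^q\le2^{7q}.$$

Playing $(s,\emptyset,\iota(s),1)$ at each live state $s$ attains the least possible hazard. This policy is optimal, and $v^{\mu^*}(s_0)\ge V(\frac1{32G})$.

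Use the one-hot encoder. Set $w_a(s,s')=\log P(s'|s,a)$ when $s$ is live, and $w_a(s,s')=0$ when $s$ is a trap. On every $\mathcal A_\iota$, this decoder is the exact posterior, so $\xi=0$.

**Every latent vector fails on average.** Fix a live state $s$ and a latent vector $z$. Write $z_j$ and $z_\pm$ for its coordinates $(s,j)$ and $(s,t_\pm)$. Actions with home $s$ have identical rows outside these coordinates. Condition on the decoder selecting one of them. After summing over $\sigma$, the probability of an available pair $(C,i)$ is proportional to

$$F(C,i)=\cosh\big(b_{C,i}(z_+-z_-)\big)\prod_{j\in[M]}p_{C,i}(j)^{z_j}.$$

The first factor is nondecreasing in $h_{C,i}$. Put $y_j=z_j-\frac1{4M}\sum_{l\in[M]}z_l$. By (16), for all $i\in[M]$ and $C\in\mathcal C\cup\{\emptyset\}$,

$$\frac{F(C,*)}{F(C,i)}\ge2^{4My_i},\qquad\frac{F(C,i)}{F(\emptyset,i)}\ge2^{-\sum_{j\in C}y_j}. \tag{17}$$

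Let $\eta_s(z,i)$ be the minimum of $1/2$ and the conditional hazard when $\iota(s)=i$. Actions with other homes have hazard $1/2$ at $s$. The unconditional hazard is therefore at least $\eta_s(z,\iota(s))$, whatever the other values of $\iota$ are.

Let $I=\{j:y_j\ge0\}$. There are two cases.

- Suppose $|I|>qG$. For each $i\in I$, the first inequality in (17) gives the starred actions conditional probability at least $1/2$. Thus $\eta_s(z,i)\ge1/4$ for at least a fraction $qG/M=1/(2G)$ of the indices $i$.
- Suppose $|I|\le qG$. By (15), some $C\in\mathcal C$ is disjoint from $I$. For every $i$, the second inequality in (17) gives $F(C,i)\ge F(\emptyset,i)$. The pair $(\emptyset,i)$ then has conditional probability at most $1/2$. All other pairs have hazard at least $1/(8G)$, so $\eta_s(z,i)\ge1/(16G)$.

In both cases,

$$\frac1M\sum_{i\in[M]}\eta_s(z,i)\ge\frac1{16G}.$$

**Conclusion.** Let $\beta$ be any latent policy. Averaging the last inequality over $z\sim\beta(\cdot|s)$, we can choose $\iota(s)$ separately for each $s$ so that $\mathbf E[\eta_s(z,\iota(s))]\ge1/(16G)$. On $\mathcal A_\iota$, the policy then has hazard at least $1/(16G)$ at every live state. By (14), its sub-optimality is at least

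$$V\Big(\frac1{32G}\Big)-V\Big(\frac1{16G}\Big)\ge\frac\Gamma{32G}.$$

Finally, $\rho\epsilon\log N\le14\log2/G^2$ and $32\sqrt{14\log2}<100$. ∎

In this example, $L(\epsilon)=2^{4M}$ for $\mu=\mu^*$, so $\rho\epsilon\log L(\epsilon)=16\log2$. Suppose (7) held with $o(\log L)$ in place of $1+\log L$. Fix $G$, let $q\to\infty$ and take $n=q^2$. The resulting bound would tend to zero uniformly over $\iota$, contradicting the theorem.

### Proof of Theorem 4

Each example has one live state.

**(a)** Let $\mathcal E=[0,\epsilon]$, and let action $e$ enter $t_+$ with probability $\rho e/2$ and otherwise stay. Make only $e=\epsilon$ available. With one action, $\delta_k=\xi_k=0$. The sub-optimality is $V(0)-V(\rho\epsilon/2)$, which is asymptotic to $\Gamma\rho\epsilon$ as $\epsilon\to0$.

In (b) and (c), let $\mathcal E=\mathcal A_k$ consist of distinct basis vectors. Then (2) holds with $\rho=1$, and $\epsilon_k=0$.

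**(b)** Let $h=(1-\gamma)/6$ and $0<\eta\le h$. Two actions enter $t_+$ with probabilities $h$ and $h+2\eta$ and otherwise stay. Both decoder rows are zero. Every latent policy has hazard $h+\eta$, so $g\ge\Gamma\eta$ by (14). Bounding KL divergence by $\chi^2$ divergence,

$$\frac{\delta_k^2}2\le\frac{\eta^2}{(h+\eta)(1-h-\eta)}\le\frac{9\eta^2}{1-\gamma}.$$

Hence $\eta\ge\sqrt{1-\gamma}\,\delta_k/5$.

**(c)** Let $N\ge3$ be odd and $0<\eta\le(1-\gamma)/15$. One action enters $(t_+,t_-)$ with probabilities $(2\eta,2\eta)$. Half of the others use $(4\eta,\eta)$, and half use $(\eta,4\eta)$. Take $m=1$, with rows $0$, $\log2$ and $-\log2$ respectively. Encode a move from the live state to $t_\pm$ as $\pm1$, and every other transition as $0$.

For every $z$, the first action has probability $1/(1+(N-1)\cosh(z\log2))\le1/3$. Its hazard is $4\eta$, and all other actions have hazard $5\eta$. By (14), $g\ge\frac23\Gamma\eta$.

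The decoder is exact except on the self-transition of the live state, where it is uniform. Let $p_a$ be the probability of that transition under $a$, and let $\bar p\ge2/3$ be its mean over actions. Since $\psi(p,\bar p)\le(p-\bar p)^2/\bar p$,

$$N\max_s\Delta_k(s)=\sum_a\psi(p_a,\bar p)\le\frac{\eta^2(1-1/N)}{\bar p}\le\frac32\eta^2 .$$

Therefore $g\ge\frac{2}{3\sqrt3}\,\Gamma\max_s\sqrt{2N\Delta_k(s)}$. Since $\frac2{3\sqrt3}>\frac13$, Property 2 completes the proof. In both (b) and (c), $g\to0$ as $\eta\to0$. ∎
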